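# Integral input-to-state stability of impulsive systems with jump inputs: Lyapunov characterization and nonexistence of Borel criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sufficiently regular differential equations, integral input-to-state stability (iISS) is the conjunction of zero-input global uniform asymptotic stability (0-GUAS) and uniform bounded-energy input/bounded state (UBEBS). This equivalence is known to fail for impulsive systems when decay is measured, as usual, in elapsed time. We determine what is missing when the input acts only through the jumps. For arbitrary impulse times, and under regularity assumptions that are uniform in time, iISS under additive jump inputs holds if and only if the zero-input system has a Lyapunov function that is continuous in the state, uniformly in time. We then show that the search for an unknown function cannot be avoided. We give one time-invariant system in $\mathbb R^3$, with flow $\dot x=-x$ and a rational, globally Lipschitz jump map, that is 0-GUAS and UBEBS uniformly over all impulse-time sequences. The sequences for which it is iISS form a complete analytic set. Hence no Borel condition, of dwell-time or $\varepsilon$-$\delta$ type, characterizes iISS even for this single system. For some computable sequence, the system is iISS but has no computable iISS gain.

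## 1. Introduction

An impulsive system follows a differential equation, given by its flow map, except at a prescribed sequence of instants, where a jump map resets the state. Since the work of Hespanha et al. (2008), input-to-state stability (ISS) and integral ISS (iISS; Sontag, 1998) of such systems have mostly been established by pairing a Lyapunov function with a dwell-time condition on the impulse times (see, e.g., Dashkovskiy and Mironchenko, 2013). Most of this literature requires transients to decay with elapsed time, regardless of the number of jumps. We adopt that convention.

For nonimpulsive systems, the role of the zero-input dynamics in iISS is well understood. Under mild regularity assumptions, iISS is equivalent to 0-GUAS together with UBEBS (Angeli et al., 2000; Haimovich and Mancilla-Aguilar, 2018). The equivalence carries over to impulsive systems if the number of impulses is bounded in terms of elapsed time, or if stability is strengthened so that jumps also produce decay (Haimovich et al., 2019; Haimovich and Mancilla-Aguilar, 2020b). Without these provisos it is false. Haimovich and Mancilla-Aguilar (2020a) constructed a scalar system, with an additive input in the jumps only, that is 0-GUAS and UBEBS but is not iISS for any gain.

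That counterexample raises two questions. Which property of the zero-input system is exactly the one needed for iISS? Can this property be written, like 0-GUAS, as an $\varepsilon$-$\delta$ statement, perhaps combined with a dwell-time condition? We answer the first question for inputs that act through the jumps, and we answer the second in the negative.

Suppose that the flow map is locally Lipschitz and the jump map is continuous, both uniformly in time. Theorem 3.1 shows that the required property is the existence of a Lyapunov function that is continuous in the state, uniformly in time. No restriction on the impulse times and no UBEBS hypothesis is needed. Theorem 3.4 makes the answer explicit for a class of monotone scalar systems that contains the counterexample above. In that class, iISS holds exactly when the jump map has uncountably many fixed points in every neighborhood of the origin.

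Our principal result is Theorem 3.9. It concerns one explicit time-invariant system that is exponentially stable under zero input and UBEBS, uniformly over all impulse-time sequences. The sequences that make it iISS form a complete analytic set. This rules out at once every repair of the classical equivalence by Borel conditions, and also by conditions that require a Borel property of all trajectories. For the same system, no prescribed gain or Lyapunov modulus of continuity serves for all iISS sequences, and computable impulse times may admit only noncomputable gains (Corollary 3.12).

Converse Lyapunov theorems are available for ISS of impulsive systems (Bachmann and Ahmed, 2022; Ahmed et al., 2024), for iISS in hybrid time (Noroozi et al., 2017), and for linear impulsive systems (Briat et al., 2026). They do not address the questions above. The link between robustness and regularity of Lyapunov functions is classical (Vrkoč, 1959; Teel and Praly, 2000), and Angeli (1999) showed that zero-input global asymptotic stability implies iISS in discrete time.

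The closest antecedents of Theorems 3.1 and 3.4 belong to topological dynamics. Auslander and Seibert (1964) characterized absolute stability by continuous Lyapunov functions. Fathi and Pageault (2015) related such functions to chains with small total error in arbitrary metrics, and used Cantor sets of fixed points as barriers (see also Bernardi et al., 2019). Theorem 3.9 differs in kind from the undecidability results for polynomial vector fields (Korda, 2026; Shevchenko et al., 2026), which concern properties that do have $\varepsilon$-$\delta$ definitions.

**Notation.** We let $\mathbb N=\{1,2,\dots\}$ and $[r]^+=\max\{r,0\}$, and $|\cdot|$ is the Euclidean norm. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and their members are continuous. We call a function $\phi(t,z)$ *equicontinuous* if for all $R,\varepsilon>0$ there is $\delta>0$ such that $|\phi(t,z)-\phi(t,z')|\le\varepsilon$ whenever $t\ge0$, $|z|,|z'|\le R$ and $|z-z'|\le\delta$.

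## 2. Problem Statement

Let $\Gamma$ be the set of sequences $\gamma=\{\tau_k\}_{k\in\mathbb N}$ with $0<\tau_1<\tau_2<\cdots$ and $\tau_k\to\infty$, and put $\tau_0=0$. For $\gamma\in\Gamma$, we study the system $\Sigma$ given by
$$
\begin{aligned}
\dot x(t)&=f(t,x(t)), && t\notin\gamma,\\
x(t)&=h(t,x(t^-),u(t)), && t\in\gamma,
\end{aligned}\tag{1}
$$
where $x(t)\in\mathbb R^n$ and the input is any function $u:\gamma\to\mathbb R^m$. A solution with $x(t_0)=x_0$ is right-continuous, solves the differential equation in the Carathéodory sense between impulses, and obeys the jump equation at the impulse times greater than $t_0$.

**Assumption 1.** The map $f$ is measurable in $t$ and Lipschitz in the state on each bounded set, uniformly in $t$. The map $h$ is equicontinuous. For all $t\ge0$, $f(t,0)=0$ and $h(t,0,0)=0$.

Solutions are then unique. We write $h_0(t,\xi)=h(t,\xi,0)$ and denote the zero-input system by $\Sigma_0$. The system with the same $\gamma$ and $f$, and with jump map $h_0(t,\xi)+\mu$, $\mu\in\mathbb R^n$, is denoted by $\Sigma_+$. For an interval $I$ and $\rho\in\mathcal K_\infty$, let
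$$
\|u_I\|_\rho=\sum_{\tau\in\gamma\cap I}\rho(|u(\tau)|),\qquad \|u_I\|_1=\sum_{\tau\in\gamma\cap I}|u(\tau)|.
$$

**Definition 2.1.** In each item, the solutions involved must be forward complete, and the estimate must hold for all $t\ge t_0\ge0$ and all $x_0$. The system $\Sigma$ is

a) *0-GUAS* if, for some $\beta\in\mathcal{KL}$, the solutions of $\Sigma_0$ satisfy $|x(t)|\le\beta(|x_0|,t-t_0)$;

b) *UBEBS* if, for some $\alpha,\rho\in\mathcal K_\infty$ and $c\ge0$, we have $\alpha(|x(t)|)\le|x_0|+\|u_{(t_0,t]}\|_\rho+c$ for all inputs;

c) *iISS* if, for some $\alpha,\rho\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$, we have for all inputs
$$
\alpha(|x(t)|)\le\beta(|x_0|,t-t_0)+\|u_{(t_0,t]}\|_\rho. \tag{2}
$$
Any such $\rho$ is called an *iISS gain*.

**Remark 2.2.** The usual definitions take inputs on $[0,\infty)$ and add a term $\int\rho_1(|u|)$ to the energy. For (1) they are equivalent to ours, because setting $u=0$ outside $\gamma$ does not alter the solutions. ∘

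**Definition 2.3.** A *Lyapunov function* for $\Sigma_0$ is a function $V:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R_{\ge0}$ such that, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$,
$$
\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|), \tag{3}
$$
and such that along every solution of $\Sigma_0$,
$$
V(t,x(t))\le e^{-(t-t_0)}V(t_0,x_0). \tag{4}
$$

No regularity is included in this definition, and $V$ need not decrease strictly at jumps.

To formulate the second question we use standard notions of descriptive set theory (Kechris, 1995). We regard $\Gamma$ as a Borel subset of $\mathbb R^{\mathbb N}$ with the product topology. Any condition built from inequalities between Borel functions of $\gamma$, using quantifiers over countable sets, defines a Borel set. A set is *analytic* if it has the form $\{\gamma:\exists z\in Z,\ (\gamma,z)\in B\}$, with $Z$ a Polish space and $B$ Borel. It is *coanalytic* if it has this form with $\forall$ in place of $\exists$. An analytic set is *complete* if every analytic subset of $\mathbb N^{\mathbb N}$ is its preimage under some continuous map. A complete analytic set is not coanalytic, and hence is not Borel.

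A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. Trees form a compact metrizable space under pointwise convergence of their indicator functions. The trees that have an infinite branch form a complete analytic set (Kechris, 1995, Theorem 27.1).

## 3. Main results

Sections 3.1 and 3.2 answer the first question, and Sections 3.3–3.5 answer the second.

### 3.1. iISS and equicontinuous Lyapunov functions

**Theorem 3.1.** *Let $\Sigma$ in (1) satisfy Assumption 1, with $\gamma\in\Gamma$ arbitrary. The following are equivalent.*

a) *$\Sigma_0$ has an equicontinuous Lyapunov function.*

b) *Every system of the form (1) that satisfies Assumption 1 and has zero-input system $\Sigma_0$ is iISS.*

c) *$\Sigma_+$ is iISS.*

The following rescaling lemma is what makes a UBEBS hypothesis unnecessary.

**Lemma 3.2.** *Let $G:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ be nondecreasing in each argument, with $G(r,a)\to0$ as $a\to0$ for every $r$. Then there are $\psi,\rho\in\mathcal K_\infty$ and a continuous, positive, nonincreasing function $\lambda$ such that*
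$$
\psi(r+G(r,a))\le\psi(r)+\rho(a)\qquad(r,a\ge0), \tag{5}
$$
$$
\psi(e^{-s}r)\le e^{-\lambda(R)s}\psi(r)\qquad(0\le r\le R,\ s\ge0). \tag{6}
$$

**Proof.** Let $R_0=0$, $R_1=1$ and $R_{k+1}=R_k+\max\{R_k-R_{k-1},G(R_k,k)\}$. Let $\psi(0)=0$, and let $\psi$ be affine on $[R_{k-1},R_k]$ with increment $1/k$. Then $\psi\in\mathcal K_\infty$, and its slopes are positive, nonincreasing and at most $1$.

Put $D(a)=\sup_{r\ge0}[\psi(r+G(r,a))-\psi(r)]$, and take $j\in\mathbb N$ with $j\ge a$. For $r\le R_j$, the bracket is at most $G(R_j,a)$. For $r\in[R_{k-1},R_k]$ with $k>j$, we have $r+G(r,a)\le R_{k+1}$, so the bracket is at most $2/j$. Thus
$$
D(a)\le\max\{G(R_j,a),2/j\}.
$$
It follows that $D$ is finite, nondecreasing, and tends to zero at zero. Any majorant $\rho\in\mathcal K_\infty$ of $D$ satisfies (5).

Choose $\lambda$ continuous, positive and nonincreasing, with $\lambda(R)$ at most every slope of $\psi$ on $[0,R]$. Since $\psi(r)\le r$, we have $\frac{d}{ds}\ln\psi(e^{-s}r)\le-\lambda(R)$ for $0<r\le R$ and almost all $s\ge0$. This gives (6). ∎

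**Proof of Theorem 3.1.** Clearly b) implies c).

*a) ⇒ b).* Let $V$ be as in a), and let $h$ be the jump map of a system as in b). Define
$$
G(r,a)=\sup\big\{|V(t,h(t,\xi,\mu))-V(t,h_0(t,\xi))|:\ t\ge0,\ \alpha_1(|\xi|)\le r,\ |\mu|\le a\big\}.
$$
By Assumption 1, $h$ is bounded for bounded $(\xi,\mu)$, uniformly in $t$, so $G$ is finite. Equicontinuity of $h$ and $V$ gives $G(r,a)\to0$ as $a\to0$. Let $\psi,\rho,\lambda$ be given by Lemma 3.2.

Let $x$ be a solution and put $v(t)=V(t,x(t))$. Between impulses $x$ solves $\Sigma_0$, so (4) applies there. In particular, $x$ is forward complete.

Let $\tau_k>t_0$, and put $s=\max\{t_0,\tau_{k-1}\}$ and $r=e^{-(\tau_k-s)}v(s)$. Applying (3) and (4) to the zero-input solution from $(s,x(s))$ gives
$$
\alpha_1(|x(\tau_k^-)|)\le r,\qquad V(\tau_k,h_0(\tau_k,x(\tau_k^-)))\le r.
$$
Hence $v(\tau_k)\le r+G(r,|u(\tau_k)|)$, and (5) yields
$$
\psi(v(\tau_k))\le\psi\big(e^{-(\tau_k-s)}v(s)\big)+\rho(|u(\tau_k)|). \tag{7}
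$$

Fix $t\ge t_0$, and put $E=\|u_{(t_0,t]}\|_\rho$ and $p=\psi(v(t_0))$. By (4) and (7), $\psi(v)\le p+E$ on $[t_0,t]$. If $E>p$, then $\psi(v(t))\le2E$. If $E\le p$, then $v\le\psi^{-1}(2p)$ on $[t_0,t]$, and (6), (7) and induction over the impulses give
$$
\psi(v(t))\le\tilde\beta(p,t-t_0)+E,\qquad \tilde\beta(p,s):=p\,e^{-\lambda(\psi^{-1}(2p))s}.
$$
We have $\tilde\beta\in\mathcal{KL}$. In both cases (2) holds with $\alpha=\frac12\psi\circ\alpha_1$ and $\beta(r,s)=\tilde\beta(\psi(\alpha_2(r)),s)$.

*c) ⇒ a).* Let (2) hold for $\Sigma_+$. By Sontag (1998, Proposition 7), every $\mathcal{KL}$ function is bounded by $\chi_1(\chi_2(r)e^{-s})$ for some $\chi_1,\chi_2\in\mathcal K_\infty$. So there are $\kappa_1,\kappa_2\in\mathcal K_\infty$ with $\kappa_1(\beta(r,s))\le\kappa_2(r)e^{-2s}$. We add an energy penalty to the construction of Teel and Praly (2000) and set
$$
V(t,\xi)=\sup_{s\ge t,\ u}\ e^{s-t}\kappa_1\Big(\big[\alpha(|x(s)|)-2\|u_{(t,s]}\|_\rho\big]^+\Big), \tag{8}
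$$
where $x$ solves $\Sigma_+$ with input $u$ and $x(t)=\xi$. By (2), the term indexed by $(s,u)$ is at most
$$
e^{s-t}\kappa_1\Big(\big[\beta(|\xi|,s-t)-\|u_{(t,s]}\|_\rho\big]^+\Big)\le\kappa_2(|\xi|)e^{-(s-t)}. \tag{9}
$$
Together with the term $s=t$, this proves (3) with $\alpha_1=\kappa_1\circ\alpha$ and $\alpha_2=\kappa_2$. If $x$ solves $\Sigma_0$, extending inputs by zero on $(t_0,t]$ turns each term of $V(t,x(t))$ into a term of $V(t_0,x_0)$ that is $e^{t-t_0}$ times as large. This proves (4).

To prove equicontinuity, fix $R,\varepsilon>0$. Put $b=\beta(R,0)$ and choose $T>0$ with $\kappa_2(R)e^{-T}\le\varepsilon$. Let $|\xi|,|\xi'|\le R$, and consider a term $(s,u)$ of $V(t,\xi)$ that exceeds $\varepsilon$. By (9), $s-t\le T$ and $\|u_{(t,s]}\|_\rho\le b$.

Let $\tau$ be the first impulse time after $t$. On $[t,\tau)$, the solutions $x$ and $x'$ from $\xi$ and $\xi'$ do not depend on the input and stay in the ball of radius $\alpha^{-1}(b)$. If $L$ is a Lipschitz constant of $f$ on that ball, then
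$$
|x-x'|\le e^{LT}|\xi-\xi'|\quad\text{on }[t,\tau)\cap[t,s].
$$
If $s<\tau$, take $u'=u$. If $s\ge\tau$, let $u'$ agree with $u$ except that
$$
u'(\tau)=u(\tau)+h_0(\tau,x(\tau^-))-h_0(\tau,x'(\tau^-)).
$$
In this second case, the solution from $\xi'$ with input $u'$ coincides with $x$ from $\tau$ on, and $|u(\tau)|\le\rho^{-1}(b)$.

In either case, passing from $(\xi,u)$ to $(\xi',u')$ changes the bracket in (8) by an amount that tends to zero with $|\xi-\xi'|$, uniformly in $t,s,u$. This follows from the equicontinuity of $h_0$ and the uniform continuity of $\alpha$ and $\rho$ on compact intervals. Both arguments of $\kappa_1$ lie in $[0,b]$, and $e^{s-t}\le e^T$. So there is $\delta=\delta(R,\varepsilon)>0$ such that the two terms differ by at most $\varepsilon$ when $|\xi-\xi'|\le\delta$. Thus $V(t,\xi)\le V(t,\xi')+\varepsilon$, and symmetry completes the proof. ∎

**Remark 3.3.** With $u=0$ and $\alpha$ the identity, formula (8) gives a Lyapunov function for every 0-GUAS system. Conversely, (3) and (4) imply 0-GUAS. The gap between 0-GUAS and iISS of $\Sigma_+$ is therefore exactly the equicontinuity of a Lyapunov function. ∘

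### 3.2. Monotone scalar systems

Consider the scalar system
$$
\dot x=-x\quad(t\notin\gamma),\qquad x(t)=\varphi(|x(t^-)|)+u(t)\quad(t\in\gamma). \tag{10}
$$
Here $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous and nondecreasing, and $\varphi(r)\ge r$, with equality for $r=0$ and for $r\ge1$. Let $K=\{r\ge0:\varphi(r)=r\}$. We assume that $\gamma$ has both dense bursts and long pauses:

- (P1) For all $k\in\mathbb N$ and $\varepsilon>0$, some interval of length $\varepsilon$ contains at least $k$ impulse times.
- (P2) For every $L>0$ there is $T>0$ such that each interval of length $T$ has an impulse-free subinterval of length $L$.

**Theorem 3.4.** *Under these assumptions, (10) is iISS if and only if $K\cap[0,\varepsilon]$ is uncountable for every $\varepsilon>0$.*

**Proof.** Suppose that (2) holds. We show that every finite cover of $K\cap[0,\varepsilon]$ by bounded open intervals $I_i$, of lengths $|I_i|$, satisfies
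$$
\sum_i\rho(|I_i|)\ge\alpha(\varepsilon). \tag{11}
$$
A countable compact set has finite covers for which this sum is arbitrarily small, so (11) implies uncountability.

Let $r_0=0$ and $r_{j+1}=\varphi(r_j)+e_j$. If $\varphi(r_j)$ lies in some $I_i$, select one such interval and put $e_j=\sup I_i-\varphi(r_j)$. Otherwise put $e_j=0$. The sequence $r_j$ is nondecreasing, so each interval is selected at most once. Hence only finitely many $e_j$ are nonzero, and $\sum_j\rho(e_j)\le\sum_i\rho(|I_i|)$.

If all $r_j$ were at most $\varepsilon$, they would converge to a point of $K\cap[0,\varepsilon]$. An interval would then be selected at every sufficiently late step, which is impossible. So $r_k>\varepsilon$ for some $k$.

Starting from $x_0=0$, apply $e_0,\dots,e_{k-1}$ at $k$ consecutive impulse times. The final state tends to $r_k$ as the distances between these times tend to zero. By (P1), it can be made larger than $\varepsilon$, and (2) gives (11).

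Conversely, suppose that each $K\cap[0,1/j]$ is uncountable. Being closed, it contains a Cantor set and thus carries a nonatomic probability measure $\nu_j$. Define
$$
c(r)=[r-1]^++\sum_{j\in\mathbb N}2^{-j}\nu_j([0,r]).
$$
This function is nondecreasing, uniformly continuous, unbounded, and vanishes only at $0$. Choose $\alpha,\rho\in\mathcal K_\infty$ with $\alpha\le c$ and $c(r+a)\le c(r)+\rho(a)$ for all $r,a\ge0$.

By monotonicity of $\varphi$, the interval $[r,\varphi(r))$ does not meet $K$. So $c(\varphi(r))=c(r)$, and every solution satisfies
$$
c(|x(t)|)\le c(|x(s)|)+\|u_{(s,t]}\|_\rho\qquad(t\ge s\ge t_0). \tag{12}
$$
By (P2), there is a continuous, nondecreasing, unbounded function $\Lambda\ge0$ such that each interval of length $T$ has an impulse-free subinterval of length $\Lambda(T)$.

Put $E=\|u_{(t_0,t]}\|_\rho$. If $E\ge\rho(|x_0|)$, then (12) gives $\alpha(|x(t)|)\le2E$. Otherwise $|x|\le\alpha^{-1}(2\rho(|x_0|))$ on $[t_0,t]$. Applying (12) from the end of an impulse-free subinterval then gives
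$$
\alpha(|x(t)|)\le\rho\Big(e^{-\Lambda(t-t_0)}\alpha^{-1}(2\rho(|x_0|))\Big)+E.
$$
The two cases prove (2), with $\alpha/2$ in place of $\alpha$. ∎

The time-invariant counterexample of Haimovich and Mancilla-Aguilar (2020a) has the form (10), satisfies (P1) and (P2), and has $K\cap[0,1]=\{0,1,e^{-1},e^{-2},\dots\}$. Inequality (11) explains why no gain works for it. An iISS gain must give $K\cap[0,\varepsilon]$ positive Hausdorff measure, and no gauge does this for a countable set.

Uncountability of compact sets is a complete analytic property, by a theorem of Hurewicz (Kechris, 1995, Theorem 27.5). We next show that this complexity arises even for fixed rational maps, when only the impulse times vary.

### 3.3. A system that is 0-GUAS and UBEBS for all impulse times

For $r\in\mathbb R$ and $\xi\in\mathbb R^3$, let
$$
H(r)=\frac{2r^2}{1+r^2},\qquad q(\xi)=1+\xi_2^2+\xi_3^2,\qquad g(\xi)=\frac{\xi_2\xi_3}{q(\xi)}.
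$$
For $\gamma\in\Gamma$, let $\Sigma_\gamma$ be the system (1) with $n=m=3$ and
$$
f(\xi)=-\xi,\qquad h(\xi,\mu)=h_0(\xi)+\mu,\qquad
h_0(\xi)=\Big((1+g(\xi))H(\xi_1),\ \frac{\xi_2}{q(\xi)},\ \xi_3\Big). \tag{13}
$$
We have $|g|\le\frac12$, $0\le H<2$, $|H'|\le2$ and $H(r)\le|r|$. The partial derivatives of $h_0$ are bounded, so $h_0$ has a global Lipschitz constant $L\ge1$. On $\mathbb R_{\ge0}$, the function $H$ is increasing and
$$
r-H(r)=\frac{r(1-r)^2}{1+r^2}. \tag{14}
$$

The construction uses two mechanisms. First, the fixed point $1$ of $H$ attracts from above and repels from below, so a long burst of jumps turns a slight deficit in the component $x_1$ into a collapse. Second, the components $x_2,x_3$ store a bounded reserve of amplification. This reserve depends on their ratio, so an arbitrarily small input can renew it.

**Lemma 3.5.** *For every $\gamma\in\Gamma$, zero-input solutions of $\Sigma_\gamma$ satisfy*
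$$
|x(t)|\le e^{2-(t-t_0)}|x_0|,\qquad |g_i|\le 2/i, \tag{15}
$$
*where $g_i$ is the value of $g(x)$ just before the $i$-th jump. For arbitrary inputs,*
$$
\begin{aligned}
|x_1(t)|&\le\max\big\{e^{-(t-t_0)}|x_0|,\ 3+\|u_{(t_0,t]}\|_1\big\},\\
|(x_2(t),x_3(t))|&\le e^{-(t-t_0)}|x_0|+\|u_{(t_0,t]}\|_1.
\end{aligned}\tag{16}
$$
*Hence $\Sigma_\gamma$ is 0-GUAS and UBEBS, with bounds independent of $\gamma$.*

**Proof.** Write $a=|\xi_2|$ and $b=|\xi_3|$. Let $\Phi(\xi)=a/(a+b)$, with $\Phi(\xi)=0$ if $a=b=0$. Then $0\le\Phi\le1$, and $\Phi$ is constant along the flow. If $ab>0$, then $(a+b)^2\le2(q-1)$ gives
$$
\Phi(\xi)-\Phi(h_0(\xi))=\frac{b(a-a/q)}{(a+b)(a/q+b)}\ge\frac{ab\,(q-1)}{q\,(a+b)^2}\ge\frac{|g(\xi)|}{2}.
$$
If $ab=0$, then $\Phi(h_0(\xi))=\Phi(\xi)$ and $g(\xi)=0$. Thus $\sum_i|g_i|\le2$ under zero input.

The $i$-th jump multiplies $|x|$ by at most $1+|g_i|$, which proves the first bound in (15). Moreover, $|g_i|$ is the value of $|x_2x_3|$ just after the $i$-th jump, so it is nonincreasing in $i$. This gives $i|g_i|\le2$.

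Finally, (16) holds because the first component of $h_0$ lies in $[0,3]$, and $h_0$ does not increase $|(\xi_2,\xi_3)|$. ∎

### 3.4. Impulse-time sequences

We specify a sequence by its gaps $\tau_k-\tau_{k-1}$. A *block* is a finite list of consecutive gaps. It occupies an interval $(a,b]$, and its impulses are the right endpoints of its gaps. For $\ell\in\mathbb N$, put
$$
\theta_\ell=2^{-\ell},\qquad N_\ell=4^{\ell+5},\qquad \eta_\ell=4^{-N_\ell}.
$$
We use two kinds of blocks.

- A *test* of level $\ell$ consists of $N_\ell$ gaps of length $\eta_\ell$, one gap of length $\theta_\ell$, and another $N_\ell$ gaps of length $\eta_\ell$. Its duration is at most $2\theta_\ell$.
- A *cruise* of level $\ell$ consists of $4^\ell$ gaps of length $\theta_\ell^2/40$. Its duration is $1/40$.

A test makes $x_1$ collapse unless some input is applied during that very test.

**Lemma 3.6.** *For each $\ell$ there is $\delta_\ell>0$ with the following property. If a test of level $\ell$ occupies $(a,b]$ and $\|u_{(a,b]}\|_1\le\delta_\ell$, then $|x_1(b)|\le\frac14$, whatever the value of $x(a)$.*

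**Proof.** Write $N=N_\ell$, $d=\theta_\ell/4\le\frac18$ and $\varepsilon=d^2/8$, so that $N=8/\varepsilon$. By (14),
$$
r-H(r)\ge d^2/4=2\varepsilon\qquad\text{on }[d,1-d]\cup[1+d,3].
$$
Indeed, $r(1-r)^2\ge d^2(1-d)$ and $1+r^2\le2$ on the first interval, and $r/(1+r^2)\ge\frac3{10}$ on the second.

The increasing map $Q(r)=H(r)+\varepsilon$ on $\mathbb R_{\ge0}$ therefore lowers each point of these two intervals by at least $\varepsilon$. In particular, it maps $[0,d]$ and $[0,1+d]$ into themselves. Its iterates thus satisfy
$$
Q^{N/2}(3)\le1+d,\qquad Q^{N+1}(1-d)\le d.
$$

Consider first the zero-input solution from $(a,x(a))$. Let $r_i$ be the value of $|x_1|$ after the $i$-th impulse of the test, and let $\Delta_i$ be the $i$-th gap. For $i>N/2$, (15) gives
$$
r_i\le H(e^{-\Delta_i}r_{i-1})+4/i\le Q(e^{-\Delta_i}r_{i-1}).
$$
Since $r_{N/2}\le3$, we get $r_N\le1+d$. Next, $\Delta_{N+1}=4d$ and $e^{-4d}(1+d)\le1-d$. Hence $r_{2N+1}\le Q^{N+1}(1-d)\le\frac18$.

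An input changes $x(b)$ by at most $L^{2N}\|u_{(a,b]}\|_1$. So $\delta_\ell=L^{-2N}/8$ has the required property. ∎

On the other hand, two small input values suffice to get through either kind of block. Let $A=\{(r,0,0):r\ge1\}$.

**Lemma 3.7.** *Let a test or a cruise of level $\ell$ occupy $(a,b]$, and let $x(a)\in A$. Then there is an input with two nonzero values in $(a,b]$, each of norm at most $4\theta_\ell$, for which $x(b)\in A$. At every impulse $\tau$ of the block, $x(\tau)$ and $h_0(x(\tau^-))$ have norm at most $6$.*

**Proof.** We omit the index $\ell$. Since $H(1)=1$ and $0\le H'\le2$ on $\mathbb R_{\ge0}$,
$$
[1-H(e^{-\Delta}r)]^+\le2\big([1-r]^++\Delta\big)\qquad(r,\Delta\ge0). \tag{17}
$$

In a test we keep $x_2=x_3=0$, so that $g=0$. By (17), after the first $N$ impulses the deficit $[1-x_1]^+$ is at most $2^{N+1}\eta\le\theta$. At the next impulse it would be at most $4\theta$, and the input $(4\theta,0,0)$ removes it. At the last impulse the deficit would again be at most $\theta$, and we apply $(\theta,0,0)$.

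In a cruise, put $\Delta=\theta^2/40$. At the first impulse apply $(2\Delta,\theta,\theta)$. By (17), this gives $x_1\ge1$ and $x_2=x_3=\theta$. Apply no further input before the last impulse. Throughout the cruise $q(x)\le1+2\theta^2$, so at every impulse $\tau$ after the first,
$$
g(x(\tau^-))\ge\theta^2e^{-1/20}(1+2\theta^2)^{-1/\theta^2}\ge\theta^2e^{-2.05}\ge4\Delta.
$$
By induction and (17), the first component of $h_0(x(\tau^-))$ is at least $(1+4\Delta)(1-2\Delta)\ge1$. At the last impulse, cancel the other two components with an input of norm at most $2\theta$.

The norm bounds follow because the first components involved lie in $[0,5]$ and the others in $[0,\frac12]$. ∎

Let $F\subset\mathbb N$ be finite and nonempty. A *window* of type $F$ consists of one test of each level $\ell\in F$, in increasing order, followed by a cruise of level $\max F$. Its duration lies between $1/40$ and $3$.

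A *schedule* is a sequence $\{F_j\}_{j\in\mathbb N}$ of such sets. Concatenating its windows defines an element of $\Gamma$. The schedule is *recurrent* if every set that occurs in it occurs in arbitrarily long runs of consecutive terms.

A *weight* is a sequence $w_\ell\ge0$ that tends to zero, and we write $w(F)=\sum_{\ell\in F}w_\ell$. We call $\rho\in\mathcal K_\infty$ a *Lyapunov modulus* for $\Sigma_\gamma$ if its zero-input system has a Lyapunov function with
$$
|V(t,\xi)-V(t,\xi')|\le\rho(|\xi-\xi'|)\qquad(t\ge0,\ |\xi|,|\xi'|\le6).
$$

**Lemma 3.8.** *Let $\gamma$ be defined by the schedule $\{F_j\}$.*

a) *If some weight satisfies $\inf_jw(F_j)>0$, then $\Sigma_\gamma$ is iISS.*

b) *If the schedule is recurrent and $\rho$ is an iISS gain or a Lyapunov modulus for $\Sigma_\gamma$, then the weight $w_\ell=\rho(4\theta_\ell)$ satisfies $\inf_jw(F_j)>0$.*

**Proof.** a) Scale $w$ so that $w(F_j)\ge1$ for all $j$, and define
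$$
\rho(a)=a+\sup_{\ell}\,w_\ell\min\{1,a/\delta_\ell\}.
$$
Since $w_\ell\to0$, the supremum is a uniform limit of continuous functions, and $\rho\in\mathcal K_\infty$. Also $\rho(a)\ge a$ and $\rho(\delta_\ell)\ge w_\ell$. Since $\rho(a)/a$ is nonincreasing, $\rho$ is subadditive.

Consequently, if the input violates the hypothesis of Lemma 3.6 in every test of a window of type $F_j$, then its $\rho$-energy in that window is at least $w(F_j)\ge1$.

Fix a solution and $t\ge t_0$, and put $E=\|u_{(t_0,t]}\|_\rho\ge\|u_{(t_0,t]}\|_1$. We claim that
$$
|x_1(t)|\le12\,e^{6-(t-t_0)}|x_0|+37E. \tag{18}
$$
For $E\ge\frac1{12}$ this follows from (16), so let $E<\frac1{12}$. When $|\xi_1|\le\frac13$, the first component of $h_0(\xi)$ is at most $3\xi_1^2\le|\xi_1|$. Induction over the impulses then shows that, for $s\in[t_0,t]$,
$$
|x_1(s)|\le\tfrac14\quad\Longrightarrow\quad|x_1(t)|\le e^{-(t-s)}|x_1(s)|+E. \tag{19}
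$$
There are three cases.

- If $|x_0|\le\frac14$, apply (19) with $s=t_0$.
- If $|x_0|>\frac14$ and $t-t_0\le6$, apply (16) and $3\le12|x_0|$.
- If $|x_0|>\frac14$ and $t-t_0>6$, note that $(t_0,t_0+6]$ contains a whole window. Since $E<1$, Lemma 3.6 applies to one of its tests. Hence $|x_1(s)|\le\frac14<|x_0|$ for some $s\in[t_0,t_0+6]$, and we apply (19).

This proves (18). Together with (16), it gives $|x(t)|\le13e^{6-(t-t_0)}|x_0|+38E$, so $\Sigma_\gamma$ is iISS.

b) Let $F$ occur in the schedule and let $k\in\mathbb N$. Take an interval $(t_0,t]$ occupied by $k$ consecutive windows of type $F$. Start from $x_0=(1,0,0)$ and apply Lemma 3.7 to each block. Then
$$
|x(t)|\ge1,\qquad t-t_0\ge k/40,\qquad\|u_{(t_0,t]}\|_\rho\le4k\,w(F).
$$
If $\rho$ is an iISS gain, then (2) gives
$$
\alpha(1)\le\beta(1,k/40)+4k\,w(F). \tag{20}
$$
If $\rho$ is a Lyapunov modulus, each input value $u(\tau)$ raises $V$ by at most $\rho(|u(\tau)|)$. Then (3) and (4) give (20) with $\alpha=\alpha_1$ and $\beta(r,s)=e^{-s}\alpha_2(r)$.

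Choose $k$, independently of $F$, so that $\beta(1,k/40)\le\alpha(1)/2$. Then $w(F)\ge\alpha(1)/(8k)$. ∎

### 3.5. iISS is not a Borel property

**Theorem 3.9.** *The time-invariant system (13) is 0-GUAS and UBEBS uniformly over all $\gamma\in\Gamma$, and the set*
$$
\mathcal I=\{\gamma\in\Gamma:\ \Sigma_\gamma\text{ is iISS}\}
$$
*is a complete analytic subset of $\mathbb R^{\mathbb N}$. In particular, $\mathcal I$ is not Borel.*

For the proof we encode trees in schedules. Given a tree $T$, call a nonempty set $\{s_1<\dots<s_k\}\subset\mathbb N$ *admissible* if $T$ contains no sequence $(b_1,\dots,b_k)$ with $b_i<s_i$ for all $i\le k$. The set $\{1\}$ is always admissible.

**Lemma 3.10.** *A tree $T$ has an infinite branch if and only if there are a weight $w$ and a constant $c>0$ such that $w(F)\ge c$ for every admissible $F$.*

**Proof.** Let $(b_1,b_2,\dots)$ be an infinite branch. Define
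$$
B_i=\max\{i,b_1,\dots,b_i\},\qquad w_\ell=\frac1{\min\{i:B_i\ge\ell\}}.
$$
Then $w_\ell\to0$. If $F=\{s_1<\dots<s_k\}$ is admissible, then $s_i\le b_i$ for some $i\le k$. The $i$ numbers $s_1,\dots,s_i$ are at most $B_i$, so each has weight at least $1/i$. Hence $w(F)\ge1$.

Conversely, given $w$ and $c$, choose $s_1<s_2<\cdots$ with $w_{s_i}<c2^{-i}$. No set $\{s_1,\dots,s_k\}$ is admissible. Therefore the finitely branching tree
$$
\{(b_1,\dots,b_k)\in T:\ k\ge0,\ b_i<s_i\text{ for all }i\le k\} \tag{21}
$$
contains sequences of every length. By König's lemma, it has an infinite branch. ∎

**Proof of Theorem 3.9.** The first assertion is contained in Lemma 3.5.

We check that $\mathcal I$ is analytic. In (2) we may take $\beta(r,s)=\chi_1(\chi_2(r)e^{-s})$ with $\chi_1,\chi_2\in\mathcal K_\infty$. The class $\mathcal K_\infty$ is Borel in the Polish space $C(\mathbb R_{\ge0})$. Solutions are right-continuous in time and depend continuously on the initial state and the input values. It thus suffices to require (2) for rational $t_0,t,x_0$ and for finitely supported rational sequences $\{u(\tau_k)\}_k$, since real times can be approached from the right.

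For each of these countably many data, both sides of (2) are Borel functions of $(\gamma,\alpha,\rho,\chi_1,\chi_2)$. Indeed, they are continuous on each of the Borel sets on which $\{k:t_0<\tau_k\le t\}$ is constant. So $\mathcal I$ is the projection of a Borel set.

To prove completeness, fix a computable sequence $\{G_j\}$ of nonempty finite subsets of $\mathbb N$ in which every such subset occurs in arbitrarily long runs. Given a tree $T$, let $F_j=G_j$ if $G_j$ is admissible, and $F_j=\{1\}$ otherwise. This schedule is recurrent, and the sets that occur in it are exactly the admissible ones. Let $\gamma_T$ be its impulse-time sequence.

Each $F_j$, and hence each term of $\gamma_T$, is determined by the membership in $T$ of finitely many sequences. So $T\mapsto\gamma_T$ is continuous. By Lemmas 3.8 and 3.10,
$$
\gamma_T\in\mathcal I\iff T\text{ has an infinite branch}.
$$
The trees with an infinite branch form a complete analytic set, and so $\mathcal I$ is complete as well. ∎

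**Corollary 3.11.** *There are no Polish space $Z$ and Borel set $B\subset\mathbb R^{\mathbb N}\times Z$ such that, for every $\gamma\in\Gamma$, the system $\Sigma_\gamma$ is iISS exactly when $(\gamma,z)\in B$ for all $z\in Z$.*

**Proof.** Otherwise $\mathcal I$ would be coanalytic. ∎

**Corollary 3.12.** *The following hold for the system (13).*

a) *For every $\rho\in\mathcal K_\infty$ there is $\gamma\in\mathcal I$ such that no positive multiple of $\rho$ is an iISS gain or a Lyapunov modulus for $\Sigma_\gamma$.*

b) *There is a computable sequence of rationals $\gamma\in\mathcal I$ such that no iISS gain of $\Sigma_\gamma$ is computable, or even hyperarithmetical.*

**Proof.** a) Choose disjoint sets $F^{(i)}\subset\mathbb N$, $i\in\mathbb N$, such that $F^{(i)}$ has $i$ elements and $\rho(4\theta_\ell)<1/i^2$ for $\ell\in F^{(i)}$. Take a recurrent schedule made of exactly these sets. The weight equal to $1/i$ on $F^{(i)}$, and to zero outside these sets, gives $w(F^{(i)})=1$. So $\Sigma_\gamma$ is iISS by Lemma 3.8a). Since $\sum_{\ell\in F^{(i)}}\rho(4\theta_\ell)<1/i$, Lemma 3.8b) excludes every multiple of $\rho$.

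b) By a theorem of Kleene, some computable tree $T$ has an infinite branch but no hyperarithmetical one (Rogers, 1967, Chapter 16). Then $\gamma_T$ is a computable sequence of rationals and belongs to $\mathcal I$.

Let $\rho$ be an iISS gain. By Lemma 3.8b), the weight $w_\ell=\rho(4\theta_\ell)$ satisfies the condition of Lemma 3.10 for some rational $c>0$. A sequence $\{s_i\}$ as in the proof of that lemma can be computed from $\rho$. The leftmost infinite branch of (21) is arithmetical in $\{s_i\}$, because a node of (21) lies on an infinite branch exactly when it has extensions of every greater length. If $\rho$ were hyperarithmetical, this branch would be too, a contradiction. ∎

## 4. Discussion

Theorems 3.1 and 3.9 complement each other. The first characterizes iISS under additive jump inputs by the existence of a function. The second shows that an existential quantifier of this kind cannot be removed. Corollary 3.12a) shows that the regularity in Theorem 3.1 cannot be improved either. Taking $\rho(a)=1/|\ln a|$ near zero gives an iISS system with rational maps that has no Lyapunov function which is locally Hölder in the state, uniformly in time.

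Corollary 3.11 covers the natural candidates for a simpler criterion. Minimum and average dwell-time conditions are Borel in $\gamma$, and so is the existence of a bound on the number of impulses in terms of elapsed time. For the system (13), total stability is Borel as well, because it can be tested on rational data. The converging-input converging-state property is coanalytic, as is convergence under all inputs of finite energy for a prescribed gain. Countable conjunctions and disjunctions of such conditions remain coanalytic, so none of them is equivalent to iISS. Adding 0-GUAS or UBEBS changes nothing, since both hold for every $\gamma$.

These results also sharpen the case made by Haimovich and Mancilla-Aguilar (2020a) for counting jumps in the definition of stability. Their example needs a time-varying jump map in order to be 0-GUAS for all impulse-time sequences, whereas (13) has this property with time-invariant rational maps. When jumps are counted, iISS reduces to zero-input stability and UBEBS (Haimovich and Mancilla-Aguilar, 2020b). When they are not, no Borel or coanalytic property can take the place of zero-input stability in that reduction.

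The negative results apply to any class of impulsive systems that contains all the $\Sigma_\gamma$, including classes with inputs in the flow. Theorem 3.1, by contrast, is limited to inputs in the jumps, and for a particular nonadditive jump map it gives only a sufficient condition. We leave open the exact zero-input condition for inputs in the flow, and whether iISS can fail to be Borel when the input enters through the flow alone.
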